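# A Short Proof of Gradient Descent Lower Bounds Beyond Nesterov

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Liu proved that gradient descent with predetermined real stepsizes has worst-case error $\Omega(n^{-1.6342})$ on smooth convex functions, and that no infinite schedule has error $o(n^{-1.2408})$. We give a short, self-contained proof of both statements, with the better exponents $3/2$ and $6/5$. An explicit hard function yields a lower bound with a free scale parameter, in which each step contributes a separate factor. We then average the logarithm of this bound over the scale. The decisive numerical fact is $\log 4<3/2$. Sharper exponents are known, so our contribution is the simplicity of the proof.

## 1 Introduction

**Gradient descent (GD)** with a predetermined schedule $H=(h_1,\dots,h_n)\in\mathbb R^n$ is the iteration
$$x_{k+1}=x_k-h_k\nabla f(x_k),\qquad 1\le k\le n.$$
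For a fixed $L>0$, its worst-case error is
$$R_n(H):=\sup\frac{f(x_{n+1})-f(x^\star)}{\frac L2\|x_1-x^\star\|^2}.$$
The supremum runs over all dimensions $d$, all convex $L$-smooth functions $f$ on $\mathbb R^d$, all minimizers $x^\star$ of $f$, and all $x_1\ne x^\star$. A *non-anytime* schedule may depend on $n$. An *anytime* schedule is a single infinite sequence, judged by all of its prefixes $H_n$.

Constant stepsizes give error of order $n^{-1}$. Momentum gives $n^{-2}$ [Nes83], which is optimal among first-order methods [NY83]. Stepsizes alone can achieve $n^{-p_{\rm sil}}$, where $p_{\rm sil}=\log_2(1+\sqrt2)\approx1.2716$ [AP25, GSW25].

Ma and Chen [MC26] showed that nonnegative stepsizes cannot achieve $n^{-2}$. Ye and Liu [YL26a] then proved $R_n(H)=\Omega(n^{-1.6342})$ for all real schedules, and ruled out the anytime rate $o(n^{-1.2408})$. Later work reached the optimal exponents by long arguments. We ask how little is needed to prove the two theorems of [YL26a].

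### 1.1 Contribution

We prove the following from first principles.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that $R_n(H)\ge c\,n^{-3/2}$ for all $n\ge1$ and all $H\in\mathbb R^n$.*

**Theorem 1.2.** *There is an absolute constant $c>0$ such that every infinite real schedule satisfies $R_n(H_n)\ge c\,n^{-6/5}$ for infinitely many $n$.*

Since $3/2<1.6342$ and $6/5<1.2408$, these imply Theorems 1.1 and 1.2 of [YL26a], negative stepsizes included. Since $6/5<p_{\rm sil}$, they also recover the separation between the two settings.

The proof is short for two reasons.

1. **Steps are analyzed one at a time.** The inequality $x\le e^{x-1}$ splits the lower bound into one factor per step. A single elementary integral then serves both theorems. No sorting, majorization, recursion over schedules or machine computation is needed.
2. **The hard function is one formula.** It is a sum of nested Huber functions, and the same induction checks its trajectory for steps of either sign.

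Section 2 states three lemmas and deduces Theorem 1.1. Section 3 proves the lemmas. Section 4 deduces Theorem 1.2 from the same three lemmas.

### 1.2 Related Work

**Lower bounds for nonnegative stepsizes.** Ma and Chen [MC26] obtained the exponent $1.932$ from a product bound indexed by a selection of long steps. Jung, Cho and Yun [JCY26] obtained $\log_2(1+\sqrt3)\approx1.45$ for positive steps from a chain of one-sided Huber functions. Their main argument shows that an extremal schedule exists, splits it using log-submodularity and perturbations, and solves the resulting recursion. Ye and Liu [YL26b] combined that recursion with curved trajectories to reach $p_{\rm sil}+o(1)$. They also matched the exponent of the anytime upper bound in [ZLDC25].

**Lower bounds for real stepsizes.** The proof in [YL26a] imports the product bound of [MC26]. It then uses convexity and submodularity of a two-variable envelope, majorization, extremal matchings, Riemann sums and a computer-certified integral. Jeong and Hong [JH26] prove the sharp bound $\Omega(n^{-p_{\rm sil}})$ in about fifty pages. They also report two earlier results for real schedules: the exponent $1.5570595$, due to Bell, and an extension of the bounds of [YL26b], due to He and Cheng.

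We know those two works only through [JH26, Section 1]. Our comparison of methods does not cover them, nor Appendix E of [JCY26], which concerns selecting the largest steps.

**Ideas we borrow.**

- Lemma 2.1 is a version of [JCY26, Lemma 2.3] for real steps, and our hard function modifies their chain.
- Each link of our chain stops acting on its second coordinate once that coordinate passes a threshold. This requirement is from [YL26b, Eq. (6)], where it is met using Moreau envelopes. We meet it by nesting two Huber functions.
- Running maxima of partial sums are used for negative steps in [YL26a, Appendix D]. That paper also removes the gap sums by a linear penalty, with one tuned multiplier.
- Averaging over stepsize thresholds with a power weight appears in [JH26]. There the integrand depends on how intervals between long steps split, whereas ours is a sum over single steps.
- The final step of the anytime proof is the argument of Tsai, Fatkhullin, Zhang and He [TFZH26], in the form given in [JCY26, Section 4].

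No result of these papers is assumed below.

## 2 Technique overview

Multiplying $f$ by $6/L$ and every stepsize by $L/6$ changes neither the iterates nor the error ratio. We therefore take $L=6$. Logarithms are natural, and $z_+=\max\{z,0\}$.

Put $P_0=M_0=0$ and, for $k\ge1$,
$$P_k:=h_1+\dots+h_k,\qquad M_k:=\max_{0\le j\le k}P_j,\qquad a_k:=(M_k-M_{k-1}-1)_+.$$
Call step $k$ *long* if $a_k>0$. For a nonnegative schedule, $a_k$ is simply $(h_k-1)_+$.

A *selection* is a list $t_1<\dots<t_q$ of long steps, where $q=0$ is allowed. Set $t_0=0$ and $t_{q+1}=n+1$, and measure the gaps between selected steps by
$$S_i:=1+M_{t_i-1}-M_{t_{i-1}}\ \ge 1,\qquad 1\le i\le q+1.$$

**Lemma 2.1.** *Every $H\in\mathbb R^n$ and every selection satisfy*
$$24\,R_n(H)\ \ge\ \frac1{S_{q+1}}\prod_{i=1}^q\Big(\frac{a_{t_i}}{2S_i}\Big)^2.$$

**One factor per step.** Fix a scale $\lambda>0$ and select the steps with $\lambda a_k>1$. If each $S_i$ is bounded by an exponential, only the sum of the gaps matters, and the positions of the selected steps drop out. To state the result, define
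$$\psi(w):=\begin{cases}-w,&0\le w\le1,\\ 2\log(ew/4),&w>1,\end{cases}
\qquad V(\lambda):=\sum_{k=1}^n\psi(\lambda a_k)-\lambda(n+1).$$

**Lemma 2.2.** *For every $\lambda>0$ we have $24R_n(H)\ge\lambda e^{V(\lambda)}$. If $\lambda a_n>1$, then also $24R_n(H)\ge e^{V(\lambda)}$.*

**Averaging over the scale.** A long step lowers $V(\lambda)$ when $\lambda$ is small and raises it when $\lambda$ is large. Under the weight $\lambda^{-5/3}$ the gain outweighs the loss, up to a constant per step.

**Lemma 2.3.** *There are absolute constants $c_0,C_1>0$ such that, for every $0<\varepsilon<1$,*
$$\int_\varepsilon^1V(\lambda)\,\lambda^{-5/3}\,d\lambda\ \ge\ c_0\sum_{k:\ a_k\le1/\varepsilon}a_k^{2/3}\ -\ C_1n.$$

**Completing the proof of Theorem 1.1.** Take $\varepsilon=(n+1)^{-3/2}$, so that $\int_\varepsilon^1\lambda^{-5/3}d\lambda=3n/2$. The integral in Lemma 2.3 is at least $-C_1n$. Hence some $\lambda\in[\varepsilon,1]$ has $V(\lambda)\ge-C_1$. For this $\lambda$, Lemma 2.2 gives
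$$24R_n(H)\ \ge\ e^{-C_1}(n+1)^{-3/2}\ \ge\ e^{-C_1}(2n)^{-3/2}.\qquad\square$$

## 3 Proof of the Non-Anytime Lower Bound

It remains to prove the three lemmas.

### 3.1 The hard function

The hard function is a chain of $q+1$ links, where link $i$ couples coordinates $i$ and $i+1$. During gap $i$, this link moves coordinate $i+1$ but keeps it negative. The selected step $t_i$ throws that coordinate past zero. This starts link $i+1$ and cuts it off from all earlier links.

*Proof of Lemma 2.1.*

**Step 1. Construction.** Let $\phi$ be the one-sided Huber function
$$\phi(z):=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1.\end{cases}$$
Put $\ell_i=S_i$ for $i\le q$, and $\ell_{q+1}=2S_{q+1}$. For $1\le i\le q+1$, define
$$D_i:=\prod_{j=1}^{i-1}\frac{a_{t_j}}{2S_j},\qquad \delta_i:=\frac{D_i}{\ell_i}.$$
Thus $D_1=1$, and $a_{t_i}\delta_i=2D_{i+1}$ for $i\le q$. On $\mathbb R^{q+2}$, let
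$$f:=\sum_{i=1}^{q+1}f_i,\qquad f_i(y):=\delta_i^2\,\phi\!\left(\frac{y_i-D_i}{\delta_i}+\phi\Big(-\frac{y_{i+1}}{\delta_i}\Big)\right).$$

We check that $f$ is convex and $6$-smooth. The function $g(u,v)=u+\phi(-v)$ is convex and $1$-smooth, with $\|\nabla g\|\le\sqrt2$. Since $\phi$ is convex and nondecreasing, $\phi\circ g$ is convex. Since $\phi'$ is $1$-Lipschitz with values in $[0,1]$, the gradient $\phi'(g)\nabla g$ is Lipschitz with constant $\sqrt2\cdot\sqrt2+1=3$.

Translation and the scaling by $\delta_i$ preserve these properties, so each $f_i$ is convex and $3$-smooth. The odd links use disjoint pairs of coordinates, so their sum is $3$-smooth. The same holds for the even links, and hence $f$ is $6$-smooth.

Three facts follow by substitution.

- **(a)** If $y_i\le0$ and $y_{i+1}=-D_i$, the outer argument in $f_i$ is at most $-\ell_i+\phi(\ell_i)<0$. Hence $f_i(y)=0$ and $\nabla f_i(y)=0$.
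- **(b)** If $(y_i,y_{i+1})=(D_i+\sigma\delta_i,\,-\sigma\delta_i)$ with $\sigma\ge1$, the inner argument is $\sigma$ and the outer one is $2\sigma-\frac12$. Hence $f_i(y)=\delta_i^2(2\sigma-1)$ and $\nabla f_i(y)=\delta_i(e_i-e_{i+1})$.
- **(c)** If $y_{i+1}\ge0$, then $\partial f_i/\partial y_{i+1}=0$, whatever the value of $y_i$.

Take
$$x_1:=(2,-D_1,\dots,-D_{q+1}),\qquad x^\star:=(0,-D_1,\dots,-D_{q+1}).$$
By (a), $f(x^\star)=0$. Since $f\ge0$, the point $x^\star$ is a minimizer. Moreover, $\frac L2\|x_1-x^\star\|^2=12$.

**Step 2. One update.** For $\sigma\in\mathbb R$, say that $y$ is in *state* $(i,\sigma)$ if
$$y_i=D_i+\sigma\delta_i,\qquad y_{i+1}=-\sigma\delta_i,\qquad y_{j+1}=-D_j\quad(i<j\le q+1).$$
The first $i-1$ coordinates are unrestricted.

Suppose that $y$ is in state $(i,\sigma)$ with $\sigma\ge1$. The links $j>i$ have zero gradient by (a). The links $j<i$ contribute nothing to coordinates $i,\dots,q+2$ of the gradient: for $j=i-1$ this is (c), and the others do not involve these coordinates. So (b) gives the following rule:
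$$\text{if }\sigma\ge1,\text{ a GD step of any size }h\in\mathbb R\text{ takes state }(i,\sigma)\text{ to state }(i,\sigma-h).\tag{1}$$

Next, let $i\le q$. A point in state $(i,-a_{t_i})$ has $y_{i+1}=2D_{i+1}$ and $y_{i+2}=-D_{i+1}$. Since $\ell_{i+1}\delta_{i+1}=D_{i+1}$,
$$\text{a point in state }(i,-a_{t_i})\text{ is also in state }(i+1,\ell_{i+1}).\tag{2}$$

**Step 3. The trajectory.** Every long step $t$ satisfies $P_t=M_t=M_{t-1}+1+a_t$. Together with $P_0=M_0$, this gives
$$P_k-P_{t_{i-1}}\le S_i-1\quad(t_{i-1}\le k<t_i),\qquad\quad P_{t_i}-P_{t_{i-1}}=S_i+a_{t_i}\quad(i\le q).\tag{3}$$

We claim that $x_{t_{i-1}+1}$ is in state $(i,\ell_i)$ for each $1\le i\le q+1$. This holds for $i=1$. Assume it for some $i$. By repeated use of (1),
$$x_{k+1}\text{ is in state }\big(i,\ \ell_i-(P_k-P_{t_{i-1}})\big)\qquad(t_{i-1}\le k<t_i).\tag{4}$$
Indeed, by (3) every value of $\sigma$ occurring in (4) is at least $\ell_i-S_i+1\ge1$. If $i\le q$, one more use of (1) and (3) puts $x_{t_i+1}$ in state $(i,-a_{t_i})$. Then (2) gives the claim for $i+1$.

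Finally, take $i=q+1$ and $k=n$ in (4). The point $x_{n+1}$ is in a state $(q+1,\sigma)$ with $\sigma\ge S_{q+1}+1$. By (b),
$$f(x_{n+1})\ \ge\ f_{q+1}(x_{n+1})\ \ge\ 2S_{q+1}\delta_{q+1}^2\ =\ \frac{D_{q+1}^2}{2S_{q+1}}.$$
Dividing by $12$ proves the lemma. $\square$

### 3.2 One factor per step

*Proof of Lemma 2.2.* Select the steps with $\lambda a_k>1$, and let $U$ be the set of the other $n-q$ steps. The inequality $x\le e^{x-1}$ at $x=\lambda S_i/2$ gives
$$\Big(\frac{a_{t_i}}{2S_i}\Big)^2\ \ge\ \Big(\frac{e\lambda a_{t_i}}4\Big)^2e^{-\lambda S_i}\ =\ e^{\psi(\lambda a_{t_i})-\lambda S_i}.$$
The gaps satisfy
$$\sum_{i=1}^{q+1}S_i\ =\ q+1+\sum_{k\in U}(M_k-M_{k-1})\ \le\ n+1+\sum_{k\in U}a_k.$$
Since $\psi(\lambda a_k)=-\lambda a_k$ for $k\in U$, Lemma 2.1 now yields
$$24R_n(H)\ \ge\ \frac{e^{\lambda S_{q+1}}}{S_{q+1}}\,e^{V(\lambda)}.$$
The fraction is always at least $\lambda$. If $\lambda a_n>1$, then $t_q=n$ and $S_{q+1}=1$, so the fraction is also at least $1$. $\square$

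### 3.3 Averaging over the scale

*Proof of Lemma 2.3.* Let $\Psi(x):=\int_0^x\psi(w)w^{-5/3}dw$. This function is continuous on $[0,\infty)$. We have
$$\int_0^1w^{-2/3}dw=3,\qquad\int_1^\infty w^{-5/3}dw=\frac32,\qquad\int_1^\infty w^{-5/3}\log w\,dw=\frac94,$$
and therefore
$$\Psi(\infty)=-3+3(1-\log4)+\frac92=3\Big(\frac32-\log4\Big)>0.$$
Put $c_0:=\Psi(\infty)/2$. The continuous function $a\mapsto a^{2/3}(\Psi(a)-c_0)$ is positive for large $a$. So it is at least $-C_0$ on $[0,\infty)$, for some absolute constant $C_0>0$.

For $a\ge0$, the substitution $w=\lambda a$ gives
$$I(a):=\int_\varepsilon^1\psi(\lambda a)\lambda^{-5/3}d\lambda=a^{2/3}\big(\Psi(a)-\Psi(\varepsilon a)\big).$$
Note that $\psi\le0$ on $[0,4/e]$ and $\psi\ge0$ on $[4/e,\infty)$. There are two cases.

- If $\varepsilon a\le4/e$, then $\Psi(\varepsilon a)\le0$, so $I(a)\ge c_0a^{2/3}-C_0$. This case includes every $a\le1/\varepsilon$.
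- If $\varepsilon a>4/e$, the integrand is nonnegative, so $I(a)\ge0$.

Sum these bounds over $a=a_1,\dots,a_n$. The remaining term $-\lambda(n+1)$ of $V$ contributes at least $-3(n+1)\ge-6n$ to the integral. The lemma follows with $C_1:=C_0+6$. $\square$

## 4 Anytime Lower Bound

Fix an infinite real schedule. The numbers $M_k$ and $a_k$ do not depend on the horizon. Write $r_n:=24R_n(H_n)$ and $T_n:=1+M_n$, so that
$$T_n\le n+1+\sum_{k=1}^na_k.\tag{5}$$
Following [TFZH26], we consider horizons at which the last step sets a record. At such horizons the second bound of Lemma 2.2 applies.

**Lemma 4.1.** *There is an absolute constant $C_2$ such that, if $a_n=\max_{k\le n}a_k>1$ and $r_n\le1$, then $T_n\le C_2\,n\,a_n^{1/3}$.*

*Proof.* By Lemma 2.2, $V(\lambda)\le\log r_n\le0$ for all $\lambda>1/a_n$. Lemma 2.3 with $\varepsilon=1/a_n$ then gives $c_0\sum_{k\le n}a_k^{2/3}\le C_1n$. Since $a_k\le a_n^{1/3}a_k^{2/3}$, inequality (5) proves the claim with $C_2:=2+C_1/c_0$. $\square$

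**Completing the proof of Theorem 1.2.** The empty selection in Lemma 2.1 gives
$$r_n\ge1/T_n.\tag{6}$$
If $(a_k)$ is bounded, then (5) and (6) give $r_n=\Omega(1/n)$. Hence $r_n\ge n^{-6/5}$ for all large $n$.

Otherwise, infinitely many $n$ satisfy $a_n=\max_{k\le n}a_k>1$. Fix such an $n$. We may assume $r_n\le1$, since otherwise the desired bound at $n$ is immediate. Select step $n$ alone, so that $S_1\le T_n$ and $S_2=1$. Lemma 2.1 gives $a_n\le2T_n\sqrt{r_n}$. By Lemma 4.1,
$$T_n^3\ \le\ C_2^3n^3a_n\ \le\ 2C_2^3n^3\,T_n\sqrt{r_n}.$$
Dividing by $T_n$ and using (6), we obtain $r_n^{-2}\le2C_2^3n^3\sqrt{r_n}$. Equivalently,
$$r_n\ \ge\ (2C_2^3)^{-2/5}\,n^{-6/5}.\qquad\square$$

## 5 Concluding Remarks

Lemma 2.2 has the same form as the bound $R_n(H)\ge\frac\lambda L\prod_k(1-\lambda h_k)^2$, which comes from the quadratic $\lambda x^2/2$ with $0<\lambda\le L$. For quadratics, the role of $\Psi(\infty)$ is played by the classical integral
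$$\int_0^\infty\log|1-w|\,w^{-1-1/p}\,dw=\pi p\cot(\pi/p),\qquad p>1.$$
It changes sign at Nesterov's exponent $p=2$. The Huber chain replaces the factor $(1-w)^2$ by $e^{\psi(w)}$, which no stepsize can make vanish, and the sign change moves below $p=3/2$.

We chose $3/2$ for ease of calculation. Suppose that the ratios in Lemma 2.1 are $a_{t_i}/(\gamma S_i)$, and that we select the steps with $\lambda a_k>2(p-1)$. The corresponding integral against $w^{-1-1/p}$ then has the sign of $(p-1)e^p-\gamma$. For our value $\gamma=2$, it is already positive at $p=1.464$. Even for $\gamma=1$, positivity requires $p>1.278$. A comparably short proof of the sharp bound of [JH26] would therefore need a further idea.

## AI Disclosure

This paper, including its proofs, was written by an AI system. No step relies on machine computation.
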